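# Searching under Nonlinear Motion: Adaptivity and the Cost of an Unknown Velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target moves on a $D$-dimensional torus according to a known differentiable law with $K\ge 2D$ unknown parameters. An agent probes arbitrary regions, receives binary answers whose noise grows with the size of the region, and must report the target's position at a prescribed time. We treat all laws with subexponential sensitivity to their parameters that satisfy certain non-degeneracy conditions. Let $C_0$ and $I^*$ be the adaptive and non-adaptive targeting rates for a stationary target on the circle. We show that adaptive search achieves $C_0/(K-D)$ and non-adaptive search achieves $I^*/K$. When $K$ is a multiple of $D$, both rates are optimal in the worst case over such laws, which may depend on the number of probes. When only position and velocity are unknown ($K=2D$), the adaptive rate is optimal for every such law and equals the rate for a stationary target. Motion therefore creates a gap between adaptive and non-adaptive search even without noise.

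## I. Introduction

Suppose a projectile, a satellite or a pendulum moves under known forces, from an unknown position and with an unknown velocity. An agent wishes to know, to within $\delta$, where the object will be at a given time. Before that time it may probe $N$ regions, one after another. Each probe returns a noisy bit indicating whether the object is currently in the region, and larger regions give noisier bits. We ask how large the targeting rate $\log(1/\delta)/N$ can be.

Kaspi, Shayevitz and Javidi [1], [2] introduced this observation model for uniform motion on a circle. Let $p[q]$ be the crossover probability for a region of size $q$. For a known velocity, they showed that the maximal non-adaptive and adaptive rates are
$$I^*=\max_{0\le q\le 1/2} I(q,p[q]),\qquad C_0=C(p[0]).$$
These coincide for constant noise. They also showed that estimating an unknown velocity along with the position costs non-adaptive search a factor of at least two. Later work gave low-complexity adaptive schemes for stationary targets [3], and non-adaptive results for piecewise constant velocities in several dimensions [4] and for several targets [5]. In these works on moving targets, the motion is piecewise linear and the scheme recovers all of its parameters.

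Here the motion may be nonlinear, and only the final position is required. For the regular laws defined in Section II, this paper makes three contributions.

- Adaptive search achieves the rate $C_0/(K-D)$ with a bounded number of rounds of adaptation, although recovering all $K$ parameters would limit the rate to $C_0/K$. For Newtonian motion with almost no conjugate times, an unknown velocity thus costs nothing in rate.
- Non-adaptive search cannot do the same. For $K=2D$ and every $s>1$, there are $C^s$ perturbations of uniform motion, depending on $N$, that defeat any given non-adaptive rate above $\frac{s}{s+1}\cdot\frac{I^*}{D}$. This holds for constant noise and for noiseless answers as well.
- When $K$ is a multiple of $D$, the worst-case rates are exactly $I^*/K$ and $C_0/(K-D)$. Their ratio is the noise-induced gap of [1] times a geometric factor $K/(K-D)$.

The adaptive scheme is a form of interference alignment [6]. Its closest antecedent is the repair of Reed–Solomon codes, where one value of a polynomial is recovered without learning the polynomial [7]. In particular, Con and Tamo [8] scale periodic partitions so that an unknown slope cancels, and [9] obtains repair from a constant number of bits per symbol, at a larger total cost than interpolation. Dithered periodic quantizers with Gaussian frequencies appear in [10]. The additional step here is to use feedback to create alignment for laws with no algebraic structure, and to do so at capacity. The converses compare the number of smooth laws with the number of query sets, in the spirit of the entropy bounds for superpositions of functions [11].

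## II. Preliminaries

### A. Notations

Logarithms are to base 2. For a $\mathrm{Bern}(q)$ input to a binary symmetric channel $\mathrm{BSC}(p)$, the mutual information is $I(q,p)$, and $C(p)=I(\frac12,p)$. Let $\mathbb T=\mathbb R/\mathbb Z$. We write $|x|$ for the Euclidean norm and the induced distance on a torus, $|S|$ for Lebesgue measure, $\|\cdot\|$ for the operator norm, and $dF$ for a differential. For non-integer $s$, $C^s$ is the Hölder class. Asymptotic notation refers to $N\to\infty$ with $K$ and $D$ fixed.

### B. Setup

A *motion law* specifies, for each $N$, a parameter set $\Theta\subset\mathbb T^K$ and maps $F_1,\dots,F_N,\Phi$ with values in $\mathbb T^D$. A target with parameter $\theta\in\Theta$ is at $F_n(\theta)$ during the $n$th probe, and at $\Phi(\theta)$ at the prescribed time.

At time $n$ the agent selects a measurable set $S_n\subset\mathbb T^D$ with $|S_n|\le\frac12$ and observes
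$$Y_n=\mathbf 1(F_n(\theta)\in S_n)\oplus Z_n,\qquad Z_n\sim\mathrm{Bern}(p[|S_n|]).$$
The noise is drawn afresh at each time, and $p:[0,\frac12]\to[0,\frac12)$ is continuous and non-decreasing. Strategies may be randomized. A strategy is *non-adaptive* if its sets do not depend on the observations. After $N$ probes the agent outputs $\widehat W$. A rate $R$ is *achievable* if, with $\delta=2^{-NR}$, some sequence of strategies satisfies
$$\sup_{\theta\in\Theta}\Pr\big(|\widehat W-\Phi(\theta)|>\delta\big)\to0.$$
The *maximal targeting rate* is the supremum of the achievable rates.

A law is *regular* if there are a constant $\alpha\in(0,1]$ and sequences $2\le\Lambda=2^{o(N)}$ and $\eta=o(1)$ such that the following hold for large $N$.

- **(R1)** $\Theta$ contains a ball of radius $1/\Lambda$. On the $1/\Lambda$-neighborhood of $\Theta$, each $F\in\{F_1,\dots,F_N,\Phi\}$ is differentiable, with $\|dF\|\le\Lambda$ and $\|dF(\theta)-dF(\theta')\|\le\Lambda|\theta-\theta'|^\alpha$.
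- **(R2)** For $\theta,\theta'\in\Theta$, any $K$ consecutive times include one with $|F_n(\theta)-F_n(\theta')|\ge|\theta-\theta'|/\Lambda$.
- **(R3)** For each $\theta\in\Theta$ and $\zeta\in\mathbb R^K$, we have $|dF_n(\theta)\zeta|\ge|\zeta|/\Lambda$ at all but $\eta N$ times.
- **(R4)** For each $\theta\in\Theta$, the $D$ singular values of $d\Phi(\theta)$ are at least $1/\Lambda$. Its kernel contains a $D$-dimensional subspace $U$ such that, at all but $\eta N$ times, $dF_n(\theta)|_U$ has an inverse of norm at most $\Lambda$.

Condition (R1) excludes exponential sensitivity. Conditions (R2) and (R3) say that changes of the parameter are visible in the trajectory. Condition (R4), which forces $K\ge2D$, says that most positions can be varied freely while the final one is held fixed.

**Deflected polynomial laws.** Let $K=kD$ with $k\ge2$, let $\Theta=\mathbb T^K$, and write $\theta=(\theta^{(0)},\dots,\theta^{(k-1)})$. Put
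$$F_n(\theta)=P_n(\theta):=\sum_{i=0}^{k-1}\binom{N+1-n}{i}\theta^{(i)},\qquad \Phi(\theta)=\theta^{(0)}+h(\theta)e_1,$$
where $e_1$ is the first coordinate vector and $h=h_N:\mathbb T^K\to\mathbb R$ satisfies $\|h\|_{C^s}\to0$ for some $s>1$. We call this a *deflected polynomial law of smoothness $s$*. It is polynomial motion with a state-dependent force in the last step. The uniform motion of [1] is the case $k=2$, $D=1$, $h=0$.

These laws are regular, with $\alpha=\min(1,s-1)$ and $\Lambda=N^{O(1)}$. Condition (R1) is immediate. Finite differences express $\theta$ through any $k$ consecutive positions with integer coefficients of size $N^{O(1)}$, which gives (R2). Interpolation at any $k$ distinct times gives (R3), with at most $k-1$ exceptions. For (R4), once $\|dh\|\le\frac13$, the singular values of $d\Phi$ are at least $\frac23$, and its kernel contains $U=\{(Ez,z,0,\dots,0)\}$ for a matrix $E$ with $\|E\|\le\frac12$. On $U$, the map $dF_n$ is $z\mapsto(N+1-n)z+Ez$.

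**Padding the noise.** As in [1], if $p[|S_n|]\le p'<\frac12$, the agent can add noise to make the channel exactly $\mathrm{BSC}(p')$. When random sets satisfy the required size bound at all times with probability $1-o(1)$, we analyze the channel as $\mathrm{BSC}(p')$ throughout. This changes error probabilities by $o(1)$.

## III. Non-adaptive Strategies

**Theorem 1.**

(a) *For every regular law, every $R<I^*/K$ is achievable non-adaptively.*

(b) *Let $K=kD$ with $k\ge2$, let $s>1$, and let*
$$R>\frac{I^*}{D+(K-D)/s}.$$
*There is a deflected polynomial law of smoothness $s$ for which $R$ is not achievable non-adaptively.*

### A. Proof of Converse

We begin with a discrete problem. Let $L=2^{\Theta(N)}$ be an integer and let $J$ be uniform on $\mathbb Z_L^K$. The $n$th query asks whether $P_n(J)\in\mathbb Z_L^D$ lies in a chosen set. Write $Y=(Y_1,\dots,Y_N)$ for the noisy answers. Part (ii) of the next lemma is used in Section IV.

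**Lemma 1.** *For large $N$ there is a function $b:\mathbb Z_L^K\to\{0,1\}$ with the following property. Suppose a deterministic strategy estimates $b(J)$ with error probability $\varepsilon$.*

(i) *If it is non-adaptive, with arbitrary fixed crossover probabilities, then*
$$H(J|Y)\le4\varepsilon K\log L+o(N).$$

(ii) *If it is adaptive and operates over $\mathrm{BSC}(p[0])$, then*
$$H(J|Y)\le D\log L+2\varepsilon K\log L+o(N).$$

*The $o(N)$ terms do not depend on the strategy.*

*Proof.* Draw the signs $\chi_j=(-1)^{b(j)}$ independently and uniformly. If $Q$ is the joint law of $(J,Y)$, every estimator satisfies
$$1-2\varepsilon\le\Delta:=\sum_y\Big|\sum_j\chi_jQ(j,y)\Big|.$$

(i) Let $P_c=\sum_y\max_jQ(j,y)$ be the best probability of guessing $J$. For fixed queries and crossover probabilities, Cauchy–Schwarz gives
$$\mathbb E\Delta\le\sum_y\Big(\sum_jQ(j,y)^2\Big)^{1/2}\le\sum_y\Big(Q(y)\max_jQ(j,y)\Big)^{1/2}\le\sqrt{P_c}.$$
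Changing one sign changes $\Delta$ by at most $2L^{-K}$. The bounded differences inequality [12] therefore gives
$$\Pr\big(\Delta>\sqrt{P_c}+1/N\big)\le\exp\big(-L^K/(2N^2)\big).$$
There are at most $2^{NL^D}(N^2+1)^N$ choices of queries and of crossover probabilities that are multiples of $N^{-2}$. Since $K>D$, with probability $1-o(1)$ all these choices satisfy $\Delta\le\sqrt{P_c}+1/N$. Rounding arbitrary crossover probabilities changes $Q$ by at most $1/N$ in total variation. Hence every strategy has $P_c\ge1-4\varepsilon-o(1)$, and Fano's inequality proves (i).

(ii) The posterior $\pi(j)=Q(j|y)$ is determined by $y$ and the $N$ sets queried along $y$. Thus at most $2^{N(L^D+1)}$ posteriors arise, over all strategies. Call $j$ *light* for $\pi$ if $\pi(j)\le N^{-4}L^{-D}$. By Hoeffding's inequality,
$$\Pr\Big(\Big|\sum_{j\text{ light}}\chi_j\pi(j)\Big|>\frac1N\Big)\le2\exp(-N^2L^D/2).$$
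With probability $1-o(1)$, this event occurs for no posterior. Then every strategy has $\Delta\le1-\Pr(J\text{ is light})+1/N$, so $\Pr(J\text{ is light})\le2\varepsilon+1/N$. At most $N^4L^D$ points are not light, whence
$$H(J|Y)\le1+\log(N^4L^D)+(2\varepsilon+1/N)K\log L.$$
Some choice of signs satisfies both parts. ∎

To prove Theorem 1(b), fix $R_0<R$ that still exceeds the stated bound, and set
$$L=\lceil2^{NR_0/s}\rceil,\qquad A=L^{-s}/N.$$
Fix a smooth $\psi:[0,1]^K\to[0,1]$ that is positive in the interior and vanishes to all orders on the boundary. With $b$ from Lemma 1, define
$$h\Big(\frac{j+v}{L}\Big)=A\,b(j)\,\psi(v),\qquad j\in\mathbb Z_L^K,\ v\in[0,1)^K.$$
Then $\|h\|_{C^s}=O(AL^s)=O(1/N)$.

Suppose $R$ is achievable for this law. Let $\theta=(J+V)/L$ be uniform on $\mathbb T^K$, so that $J$ and $V$ are independent and uniform. With $\omega$ denoting the agent's randomness,
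$$I(\theta;Y|\omega)=I(V;Y|\omega)+K\log L-H(J|Y,V,\omega).\tag{1}$$

Note that $\delta/A\to0$. A successful estimate is thus within $2A$ of $\theta^{(0)}$, and $L\widehat W$ is within $2LA$ of $V^{(0)}$ on $\mathbb T^D$. Fano's inequality, for a list of measure at most $(4LA)^D$, gives
$$I(V;Y|\omega)\ge(1-o(1))D\log\frac1{4LA}-1=NR_0D\Big(1-\frac1s\Big)-o(N).\tag{2}$$

Now condition on $V=v$ and on $\omega$. The position $F_n(\theta)=(P_n(J)+P_n(v))/L$ depends only on $P_n(J)\bmod L$, so the strategy becomes one for the discrete problem. The possible values of $\Phi$ with $b(J)=0$ are at distance at least $A\psi(v)$ from those with $b(J)=1$. A successful estimate therefore determines $b(J)$ whenever $A\psi(v)>2\delta$, which holds with probability $1-o(1)$ over $V$. So the error probability for $b(J)$, averaged over $(V,\omega)$, tends to zero. Averaging Lemma 1(i) gives $H(J|Y,V,\omega)=o(N)$.

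Finally, each $F_n(\theta)$ is uniform on $\mathbb T^D$, and given $\omega$ the channel is memoryless with fixed crossover probabilities. Hence
$$I(\theta;Y|\omega)\le\sum_n\mathbb E\,I(|S_n|,p[|S_n|])\le NI^*.$$
Together with (1) and (2), this yields $I^*\ge R_0\big(D+(K-D)/s\big)$, contrary to the choice of $R_0$. ∎

### B. Proof of Achievability

An *$(L,q)$ grid query* partitions $\mathbb T^D$ into $L^D$ equal cubes, translates the partition uniformly at random, and includes each cube independently with probability $q$. Queries at different times are independent. If $L$ is exponential in $N$, all their sizes are $q+o(1)$ with probability $1-o(1)$. Two points at distance $x$ lie in different cubes with probability at most $DLx$, and always do so if $x>\sqrt D/L$. The *codeword* of a parameter is its sequence of noiseless answers.

**Lemma 2.** *There is a constant $c$, depending only on $K$ and $p[\cdot]$, such that the following holds for every regular law and fixed $\mu\in(0,1/c)$. The first $\lceil c\mu N\rceil$ probes, chosen non-adaptively, give an estimate $\hat\theta\in\Theta$ with $|\hat\theta-\theta|\le2^{-2\mu N}$ with probability $1-o(1)$, uniformly in $\theta$.*

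*Proof.* Use $(\lceil2^{3\mu N}\rceil,\frac14)$ grid queries, and pad the noise to some $p'\in(p[\frac12],\frac12)$. Take a $2^{-4\mu N}$-net in $\Theta$ with $O(2^{4\mu KN})$ points. Output the net point whose codeword is nearest to the observations in Hamming distance.

Let $\theta^*$ be the net point nearest to $\theta$. Their codewords agree except with probability $O(N\Lambda2^{-\mu N})$, so we may suppose that $\theta^*$ generated the answers. By (R2), a net point farther than $\frac12 2^{-2\mu N}$ from $\theta^*$ occupies a different cube at least $\lfloor c\mu N/K\rfloor$ times. By the Bhattacharyya bound, it is at least as near to the observations with probability at most
$$z^{\lfloor c\mu N/K\rfloor},\qquad z=\tfrac58+\tfrac34\sqrt{p'(1-p')}<1.$$
Take $c=5K^2/\log(1/z)$ and apply the union bound. ∎

Given $R<I^*/K$, choose $q\in(0,\frac12)$, $p'\in(p[q],\frac12)$ and small $\mu,\gamma>0$ such that
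$$KR<(1-c\mu)\big(I(q,p')-\gamma\big).$$
Run Lemma 2. At the remaining $T$ times, use $(L,q)$ grid queries with $L=\lceil N\Lambda^2/\delta\rceil$, padded to noise $p'$. No query depends on an observation.

Take a $1/(N^2\Lambda L)$-net in $\Theta$ with at most $2^{NKR+o(N)}$ points. At a cost $O(1/N)$ in probability, we may again suppose that the nearest net point $\theta^*$ generated the answers. Let $\imath$ be the information density of $\mathrm{BSC}(p')$ with input $\mathrm{Bern}(q)$. The decoder selects a net point $\theta'$ within $2^{1-2\mu N}$ of $\hat\theta$ whose codeword $x'$ satisfies
$$\sum_n\imath(x'_n;Y_n)\ge T\big(I(q,p')-\gamma\big),$$
and outputs $\Phi(\theta')$. The point $\theta^*$ qualifies with probability $1-o(1)$.

Suppose $\delta/(2\Lambda)\le|\theta'-\theta^*|\le2^{2-2\mu N}$. By (R1) and (R3), at all but $\eta N$ times,
$$|F_n(\theta')-F_n(\theta^*)|\ge|\theta'-\theta^*|/(2\Lambda)>\sqrt D/L.$$
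At those times $x'_n$ is independent of $Y_n$, so $\mathbb E2^{\imath}=1$. At the others $2^\imath\le1/p'$. By Markov's inequality, $\theta'$ passes the threshold with probability at most $2^{-T(I(q,p')-\gamma)+o(N)}$. The union bound shows that, with probability $1-o(1)$, the selected point is within $\delta/\Lambda$ of $\theta$. This proves Theorem 1(a). ∎

## IV. Adaptive Strategies

We first solve a linear problem in which all measurements share an unknown offset. We then use feedback to reduce any regular law to a bounded number of such problems.

### A. Search with an Unknown Common Offset

**Lemma 3.** *Fix $\beta\in(0,1)$, $p'\in(0,\frac12)$ and $0<\lambda<C(p')$. Put*
$$T=\lfloor\beta N\rfloor,\qquad\sigma=2^{-\lambda T/(K-D)}.$$
*Let $\Gamma_1,\dots,\Gamma_T:\mathbb R^{K-D}\to\mathbb R^D$ be known linear maps of norm at most $\Lambda^3$. Assume that, for each $x$ and $z$,*
$$|\Gamma_nx-z|\ge|x|/\Lambda^3\quad\text{for all but }\eta N\text{ indices }n.\tag{3}$$
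*Let $g_1,\dots,g_T\in\mathbb R^D$ be unknown points satisfying*
$$|g_n-u-\Gamma_nx|\le\sigma/(N\Lambda)^3\tag{4}$$
*for some unknown $u\in\mathbb R^D$ and $|x|\le1$. Then one non-adaptive membership query about each $g_n$, answered through $\mathrm{BSC}(p')$, suffices to estimate $x$ to within $\sigma$. The error probability is $o(1)$, uniformly in $(\Gamma_n)$, $(g_n)$, $u$ and $x$.*

The offset $u$ is unrestricted. The queries are arranged so that it affects a whole group of answers through a single phase.

*Proof.* Choose $\gamma>0$ small and an integer $m\ge3$ large, so that
$$(1-\gamma)\Big(C(p')-\gamma-\frac{\log(22m^3)}m\Big)>\lambda.\tag{5}$$

*Queries.* Draw indices uniformly without replacement to form $G=\lfloor(1-\gamma)T/m\rfloor$ groups of size $m$. At least $\gamma T$ indices are available at every draw. Give each group an independent centered Gaussian vector $\xi\in\mathbb R^D$ with covariance $(N\Lambda^3/\sigma)^2$ times the identity.

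For each index $n$ in a group, independently, partition $\mathbb T$ into $m$ equal half-open arcs, rotate the partition uniformly, and color the arcs with independent fair bits. The query asks for the color of $\langle\xi,g_n\rangle\bmod1$.

*Decoder.* Take a $\sigma/(N^3\Lambda^6)$-net of the unit ball with at most $2^{\lambda T+o(N)}$ points. Let $\imath$ be the information density of $\mathrm{BSC}(p')$ with a fair input, so that $2^\imath\le2$. The score of a net point $x'$ is
$$\sum_{\text{groups}}\ \max_{\phi\in\mathbb T}\ \sum_{n\in\text{group}}\imath\big(\mathrm{color}_n(\phi+\langle\xi,\Gamma_nx'\rangle);Y_n\big).$$
Output any net point whose score is at least $Gm(C(p')-\gamma)$.

*The nearest point passes.* Let $x^*$ be the net point nearest to $x$. By (4), $|g_n-u-\Gamma_nx^*|\le2\sigma/(N\Lambda)^3$. The phases $\langle\xi,g_n\rangle$ and $\langle\xi,u+\Gamma_nx^*\rangle$ therefore differ by at most $2/N^2$ in expected absolute value. They lie in different arcs with probability at most $2m/N^2$.

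At a total cost $O(1/N)$, we may thus suppose that $g_n=u+\Gamma_nx^*$. Taking $\phi=\langle\xi,u\rangle$ in each group, the law of large numbers shows that $x^*$ passes with probability $1-o(1)$.

*Distant points fail.* Fix $x'$ with $|x'-x^*|\ge\sigma/2$, and put $v_n=\Gamma_n(x'-x^*)$. Consider a group $n_1,\dots,n_m$. We claim that, conditionally on all earlier groups, the law of
$$\big(\langle\xi,v_{n_1}\rangle,\dots,\langle\xi,v_{n_m}\rangle\big)\bmod1\tag{6}$$
converges weakly to the uniform law on $\mathbb T^m$, uniformly in $x'$, $x^*$, $(\Gamma_n)$ and the conditioning.

Its Fourier coefficient at a nonzero $\ell\in\mathbb Z^m$ is
$$\mathbb E\exp\Big(-2\pi^2(N\Lambda^3/\sigma)^2\Big|\sum_i\ell_iv_{n_i}\Big|^2\Big).$$
Let $i$ be the last index with $\ell_i\ne0$, and condition on the draws before $n_i$. Since $|\ell_i|\ge1$, assumption (3) shows that the sum has norm at least $\sigma/(2\Lambda^3)$, except with probability at most $\eta N/(\gamma T)$. The coefficient is therefore at most
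$$\eta N/(\gamma T)+e^{-\pi^2N^2/2}=o(1).$$
As $m$ is fixed, Weyl's criterion proves the claim.

Say that a phase $\phi$ *agrees* at $n$ if $\phi+\langle\xi,\Gamma_nx'\rangle$ lies in the same arc as the true phase. For fixed $\phi$, the agreeing indices have $\langle\xi,v_n\rangle$ in a common arc of length $2/m$. That arc lies in one of the $m$ arcs $\mathcal A_l=[l/m,(l+3)/m)$. Thus, for every $\phi$,
$$2^{\#\text{agreements}}\le M:=\sum_{l=1}^m\ \prod_{n\in\text{group}}\big(1+\mathbf 1(\langle\xi,v_n\rangle\in\mathcal A_l)\big).$$
Here $M$ is a fixed Riemann integrable function of (6). Its mean under the uniform law is $m(1+3/m)^m<21m$. By the claim, its conditional mean is at most $22m$ for large $N$.

Now fix the groups, Gaussian vectors and rotations, and average over colors and noise. As $\phi$ runs over $\mathbb T$, a group produces at most $m^2$ different sequences of arcs. For any one sequence, $\mathbb E2^\imath=1$ at a disagreement and $2^\imath\le2$ at an agreement, independently over $n$. Bounding each maximum by the sum over these sequences gives a factor of at most $m^2M$ per group. Averaging over the groups in reverse order yields
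$$\mathbb E\,2^{\mathrm{score}(x')}\le(22m^3)^G.$$
By Markov's inequality and the union bound, some distant point passes with probability at most
$$2^{\lambda T+o(N)}\,(22m^3)^G\,2^{-Gm(C(p')-\gamma)},$$
which vanishes by (5). Every other net point is within $\sigma$ of $x$. ∎

### B. Multi-Phase Search

**Theorem 2.**

(a) *For every regular law, every $R<C_0/(K-D)$ is achievable, with a number of rounds of adaptation that is bounded in $N$. If $K=2D$, the maximal targeting rate of every regular law is exactly $C_0/D$.*

(b) *Let $K=kD$ with $k\ge2$, let $s>1$, and let*
$$R>\frac{C_0}{D+(K-2D)/s}.$$
*There is a deflected polynomial law of smoothness $s$ for which no strategy achieves $R$.*

Letting $s\downarrow1$ in Theorems 1 and 2 gives the worst-case rates.

**Corollary 1.** *Let $K=kD$ with $k\ge2$. The infimum of the maximal targeting rate over regular laws is*
$$\frac{I^*}{K}\ \text{ for non-adaptive search},\qquad\frac{C_0}{K-D}\ \text{ for adaptive search}.$$

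For the next statement, a time $t$ is *conjugate to $1$* along a solution if some nonzero solution of the linearized equation vanishes at both $t$ and $1$.

**Corollary 2.** *Let the target obey $\ddot w=f(t,w,\dot w)$ on $\mathbb T^D$, with $f$ known and of class $C^2$. Let its initial position and velocity range over a compact set with nonempty interior, from which all solutions exist on $[0,1]$. Assume that along each solution the times conjugate to $1$ have measure zero, which is automatic if $D=1$ or $f$ is real-analytic. With probes at times $n/(N+1)$, the maximal adaptive rate for finding $w(1)$ is $C_0/D$.*

**Remark.** For constant noise $I^*=C_0$, yet Corollary 1 still gives a gap. For $K=2D$ it is exactly a factor of two. Its source is that the adaptive queries below depend on the current estimate of the *final* position.

*Proof of Theorem 2(a).* Fix $p'\in(p[0],\frac12)$, $0<\lambda<C(p')$ and a small $\mu>0$. Put $\rho=2^{-\mu N}$ and $\beta=\alpha\mu/2$, and let $T,\sigma$ be as in Lemma 3.

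*Initial phase.* Run Lemma 2, and condition on an outcome with $|\hat\theta-\theta|\le\rho^2$. Let $\mathcal B$ be the open ball of radius $2\rho$ about $\hat\theta$. Identify it with a Euclidean ball, and lift $F_n$ and $\Phi$ on it to $\mathbb R^D$. Every later query will lie in $F_n(\mathcal B)$, whose measure tends to zero. We may therefore pad the noise to $p'$.

Let $U$ be the subspace in (R4) at $\hat\theta$. Call a time *good* if $B_n=dF_n(\hat\theta)|_U$ has an inverse of norm at most $\Lambda$. Let $\Pi$ be the orthogonal projection onto $\ker d\Phi(\hat\theta)\cap U^\perp$. We shall estimate only
$$a(\theta)=(\Phi(\theta),\Pi\theta)\in\mathbb R^{K-D}.$$
The differential $da(\hat\theta)$ vanishes on $U$. Its restriction $B$ to $U^\perp$ has singular values in $[1/\Lambda,\Lambda]$. For good $n$, define
$$\Gamma_n=B_n^{-1}\,dF_n(\hat\theta)\,B^{-1}:\ \mathbb R^{K-D}\to U\cong\mathbb R^D,$$
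so that $\|\Gamma_n\|\le\Lambda^3$. For $z\in U$, the vector $\zeta=B^{-1}x-z$ satisfies
$$|\zeta|\ge|x|/\Lambda,\qquad dF_n(\hat\theta)\zeta=B_n(\Gamma_nx-z).$$
Hence (R3) implies (3).

*Creating a common offset.* Suppose the agent has an estimate $\hat a$ with $|a(\theta)-\hat a|\le r$, where $r\le2\Lambda\rho^2$. Initially this holds with $\hat a=a(\hat\theta)$ and $r=2\Lambda\rho^2$.

For good $n$, let $\Psi_n=(a,F_n):\mathcal B\to\mathbb R^K$. The inverse of its differential at $\hat\theta$ is
$$(x,y)\longmapsto B^{-1}x+\big(B_n^{-1}y-\Gamma_nx\big)\in U^\perp\oplus U,\tag{7}$$
which has norm at most $\Lambda^4$. By (R1), $d\Psi_n$ differs from $d\Psi_n(\hat\theta)$ on $\mathcal B$ by at most $4\Lambda\rho^\alpha$. For large $N$ this is below $1/(2\Lambda^4)$.

The contraction proof of the inverse function theorem now shows that $\Psi_n$ is a homeomorphism of $\mathcal B$ onto an open set, with a $2\Lambda^4$-Lipschitz inverse. It also shows that this set contains the ball of radius $\rho/(2\Lambda^4)>r$ about $\Psi_n(\theta)$.

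Wherever it is defined, let
$$G_n(y)=\text{the }U\text{-component of }\Psi_n^{-1}(\hat a,y).$$
Thus $G_n(y)$ is the value that the remaining parameters would have if the target were at $y$ and $\hat a$ were exact. This function is known to the agent.

For the true position, $\theta'=\Psi_n^{-1}(\hat a,F_n(\theta))$ exists and $|\theta'-\theta|\le2\Lambda^4r$. Moreover,
$$\Psi_n(\theta')-\Psi_n(\theta)=(\hat a-a(\theta),0).$$
The left side differs from $d\Psi_n(\hat\theta)(\theta'-\theta)$ by at most $4\Lambda\rho^\alpha\cdot2\Lambda^4r$. Applying (7) and taking $U$-components gives
$$\big|G_n(F_n(\theta))-\theta_U-\Gamma_n(a(\theta)-\hat a)\big|\le8\Lambda^9\rho^\alpha r.\tag{8}$$
The component $\theta_U$ is the same at all times. The error is proportional to $r$, so it shrinks as the estimate of $a(\theta)$ improves, although $\theta_U$ is never refined.

*Refinement phases.* Apply Lemma 3 at the next $T$ good times, with fresh randomness and with
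$$g_n=G_n(F_n(\theta))/r,\qquad u=\theta_U/r,\qquad x=(a(\theta)-\hat a)/r.$$
A membership query about $g_n$ is made by probing the preimage of the queried set under $G_n/r$. This is a measurable subset of $F_n(\mathcal B)$. Since $\sigma\ge2^{-\beta N}=\rho^{\alpha/2}$, inequality (8) implies (4) for large $N$. So, with probability $1-o(1)$, the phase produces a new estimate with $r$ replaced by $\sigma r$.

Repeat until fewer than $T$ good times remain. There are $O(1/\beta)$ phases, so all succeed with probability $1-o(1)$, uniformly in $\theta$. Together they use at least $(1-c\mu-\beta-o(1))N$ probes. The final estimate of $a(\theta)$, and hence of $\Phi(\theta)$, has error at most
$$2^{-\lambda(1-c\mu-\beta-o(1))N/(K-D)}.$$
Taking $\mu$ small and $\lambda$ close to $C_0$ proves achievability.

*Optimality for $K=2D$.* Restrict $\Phi$ to the $D$-plane through the center of the ball in (R1) that is orthogonal to $\ker d\Phi$ there. By (R1), (R4) and the same inverse function argument, $\Phi(\Theta)$ contains a ball of radius $2^{-o(N)}$. Thus there are $2^{NRD-o(N)}$ parameters whose final positions are pairwise more than $2\delta$ apart.

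Let $\theta$ be uniform among them. Every crossover probability is at least $p[0]$, so $I(\theta;Y_n|Y^{n-1},\omega)\le C_0$. Fano's inequality gives $RD\le C_0$. ∎

*Proof of Theorem 2(b).* Choose $R_0<R$ above the stated bound, and use the law constructed in Section III-A. Any strategy can be simulated over $\mathrm{BSC}(p[0])$ by adding noise, so we may assume that this is the channel. Then $I(\theta;Y|\omega)\le NC_0$.

Equations (1) and (2) and the reduction to estimating $b(J)$ did not use non-adaptivity. Lemma 1(ii) gives $H(J|Y,V,\omega)\le D\log L+o(N)$. If $R$ were achievable, we would obtain
$$C_0\ge R_0D\Big(1-\frac1s\Big)+\frac{R_0(K-D)}s=R_0\Big(D+\frac{K-2D}s\Big),$$
a contradiction. ∎

*Proof of Corollary 2.* Rescale the initial velocities so that the initial data lie in $\mathbb T^{2D}$. We verify regularity with $\Lambda=N^2$ and $\alpha=1$. Condition (R1) holds because the flow is $C^2$.

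By Grönwall's inequality, the phase-space distance between two solutions is always comparable to $|\theta-\theta'|$, and their accelerations differ by $O(|\theta-\theta'|)$. If their positions were within $|\theta-\theta'|/N^2$ at two consecutive probes, their velocities there would differ by $O(|\theta-\theta'|/N)$. This is impossible for large $N$, which proves (R2).

For a unit vector $\zeta$, the variation $j(t)=dw(t)\zeta$ has $|j|+|\dot j|$ bounded below and $|\ddot j|$ bounded above. By Taylor's formula, two distinct probes with $|j|<N^{-2}$ must be a fixed positive time apart. There are thus $O(1)$ of them, which proves (R3).

The time-one flow is a local diffeomorphism, so the singular values of $d\Phi$ are bounded below. Take $U=\ker d\Phi$, and let $\nu(\theta,t)$ be the least singular value of $dw(t)|_U$. This function is continuous and vanishes exactly at the times conjugate to $1$. By Dini's theorem,
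$$\int_0^1\max\{0,1-\nu(\theta,t)/\kappa\}\,dt\to0\quad\text{as }\kappa\downarrow0,$$
uniformly in $\theta$. For fixed $\kappa$, the Riemann sums also converge uniformly. Hence $\nu<N^{-2}$ at only $o(N)$ probes, which proves (R4). Theorem 2(a) now applies.

If $D=1$, the zeros of a nonzero variation are isolated. If $f$ is analytic, then $\det(dw(t)|_U)$ is analytic in $t$, and it is nonzero just before $t=1$ because $d\dot w(1)|_U$ is invertible. In both cases the conjugate times have measure zero. ∎

## V. Conclusions and Further Research

For every regular motion law, feedback lets the agent locate the target while leaving $D$ of its parameters only coarsely known. When $K$ is a multiple of $D$, this saving is the largest possible in the worst case, and non-adaptive search saves nothing in the worst case. For regular laws with only position and velocity unknown, the adaptive rate equals the stationary rate.

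Several questions remain open. The hard laws constructed here depend on $N$, and the resulting bounds become tight only as $s\downarrow1$, except in the adaptive case $K=2D$. They do not determine the non-adaptive rate of a particular analytic law, such as a pendulum. We have also not determined the rate–reliability tradeoff, or treated chaotic motion over long horizons, for which $\Lambda$ grows exponentially.
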